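# Five Universal Rates for Multiclass Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which optimal universal rates are possible in realizable active learning with a countable label space. For binary classes, Hanneke, Karbasi, Moran, and Velegkas (2024) found four: arbitrarily fast, $e^{-n}$, $o(1/n)$, and arbitrarily slow. We prove that in general there are exactly five. The new rate is $1/n$, and it occurs for a class of Daniely–Shalev-Shwartz dimension one. Hence the theorem of Balcan, Hanneke, and Vaughan (2010), that active learning beats the rate $1/n$ on every PAC learnable class, fails for multiclass problems.

We characterize three of the four boundaries between the rates by infinite trees. The first needs a new structure, the query tree, and a proof that no optimal rate lies between arbitrarily fast and exponential, even though a single label can carry unbounded information. The remaining boundary, between $o(1/n)$ and $1/n$, provably has no characterization by a structure on countably many points. If the domain is countable or the label space is finite, the rate $1/n$ does not occur and the trees determine the rate completely.

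## 1 Introduction

In active learning, the learner sees a large pool of unlabeled examples and pays only for the labels it requests. The model suits tasks such as parsing, transcription, and entity linking, where annotation is expensive. In these tasks the set of possible labels is also unbounded. The basic question is how much faster the error can decay, as a function of the number $n$ of labels, than it does in passive learning.

For binary classification the answer is well understood. In the minimax sense, active learning gives an exponential improvement exactly when the *star number* of the class is finite, and otherwise the error stays of order $1/n$ (Hanneke and Yang, 2015). The picture improves when the distribution is held fixed as $n$ grows. Balcan et al. (2010) proved that every class of finite VC dimension can then be learned to error $\varepsilon$ with $o(1/\varepsilon)$ labels, and Hanneke (2012) achieved this without knowledge of the marginal distribution. Bousquet et al. (2021) developed the fixed-distribution viewpoint into the theory of *universal rates*. Within it, Hanneke et al. (2024) showed that every binary class has one of four optimal active rates. The boundaries are given by infinite Littlestone trees, star trees, and VCL trees. The passive rate $1/n$ is not among the four.

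For multiclass classification, the passive theory is now also known. PAC learnability is characterized by the Daniely–Shalev-Shwartz (DS) dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Universal rates were determined by Kalavasis et al. (2022) for finitely many labels. Hanneke et al. (2023) treated countably many labels using DSL trees, up to logarithmic factors that the bound of Pabbaraju (2026) removes. The three passive rates turn out to be the same as in the binary case. Unbounded label spaces have also been studied in universal transductive online learning (Hanneke and Wang, 2026).

To our knowledge, the universal rates of multiclass active learning have remained open. Two facts behind the binary theory are unavailable. First, a binary label carries one bit, which is why binary search is optimal. A general label can carry any amount of information, so rates such as $e^{-n^2}$ might be optimal for some classes. Second, the $o(1/n)$ algorithms rely on shattering, and it was not known whether finite DS dimension can take its place.

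**Contributions.** We prove that there are exactly five optimal rates (Theorem 4). A class admits arbitrarily fast rates if and only if it has no infinite *query tree*. It admits exponential rates if and only if it has no infinite star tree, and linear rates if and only if it has no infinite DSL tree (Theorem 5). We give a sufficient condition for improving the linear rate to $o(1/n)$, which covers all countable domains and all finite label spaces (Theorem 6). Finally, we construct a PAC learnable class with optimal active rate $1/n$, and deduce that no tree can characterize this rate (Theorem 7).

**Outline.** Section 1.1 defines the model, Section 1.2 states the results, and Section 1.3 lists what remains open. Section 2 has an example of each rate, and Section 3 explains the main ideas. Full proofs are in the appendices.

### 1.1 The active learning problem and the universal rates

Throughout, $\mathcal X$ is a Polish space, $\mathcal Y$ is countable, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. As in Bousquet et al. (2021), we assume that $\mathcal H$ is *measurable*: $\mathcal H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$. For a distribution $P$ on $\mathcal X\times\mathcal Y$, let $\mathrm{er}(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$.

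We use the model of Hanneke et al. (2024). An *active learner* fixes an arbitrary function $u:\mathbb N\to\mathbb N$ in advance. Given a budget $n$, it sees the points of $u(n)$ independent examples from $P$, called the *pool*. It adaptively requests at most $n$ of their labels and outputs a classifier $\hat h_n$. It may be randomized, and its decisions are universally measurable. Its learning curve is
$$e_n(P)=\mathbf E[\mathrm{er}(\hat h_n)].$$

**Definition 1 (Optimal rates).** Below, $P$ ranges over realizable distributions, and constants may depend on $P$. The optimal rate of $\mathcal H$ is:

- *arbitrarily fast* if, for every $R:\mathbb N\to(0,1]$, some learner has $e_n(P)=O(R(n))$ for all $P$;
- $e^{-n}$ if some learner has $e_n(P)\le e^{-\Omega(n)}$ for all $P$, and every learner has $e_n(P)\ge e^{-O(n)}$ infinitely often for some $P$;
- $o(1/n)$ if some learner has $e_n(P)=o(1/n)$ for all $P$, and, for every $R(n)=o(1/n)$, every learner has $e_n(P)\ge R(n)$ infinitely often for some $P$;
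- $1/n$ if some learner has $e_n(P)=O(1/n)$ for all $P$, and every learner has $\limsup_n ne_n(P)>0$ for some $P$;
- *arbitrarily slow* if, for every $R(n)\to0$, every learner has $e_n(P)\ge R(n)$ infinitely often for some $P$.

These cases are mutually exclusive. Even in the last one, there is a learner with $e_n(P)\to0$ for all $P$ (Hanneke et al., 2021).

### 1.2 Main results

For $V\subseteq\mathcal Y^m$, let $D(V)$ be the least $q$ such that a deterministic algorithm can identify every $\mathbf y\in V$ by adaptively reading at most $q$ of its coordinates. This is the membership query complexity of $V$ (see Angluin, 2004).

**Definition 2 (Pattern sets).** A *pattern set* is a finite nonempty set $C\subseteq\mathcal Y^\ell$ with $\ell\ge1$. A pattern set $C\subseteq\mathcal Y^k$ is:

- a *star with $k$ leaves* if $C=\{\mathbf y^1,\dots,\mathbf y^k\}$ and there is a *center* $\mathbf c\in\mathcal Y^k$ such that each $\mathbf y^i$ differs from $\mathbf c$ exactly in coordinate $i$;
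- a *pseudo-cube of dimension $k$* (Brukhim et al., 2022) if, for each $\mathbf y\in C$ and $i\le k$, some member of $C$ differs from $\mathbf y$ exactly in coordinate $i$. Such a member is an *$i$-neighbor* of $\mathbf y$.

The DS dimension of $\mathcal H$ is the largest dimension of a pseudo-cube among the labelings that $\mathcal H$ induces on a tuple of points.

**Definition 3 (Trees).** Let $\mathcal C=(\mathcal C_k)_{k\ge1}$ be a sequence of families of pattern sets. In a *$\mathcal C$-tree* for $\mathcal H$, the root has level $1$. A node at level $k$ carries a pattern set $C\in\mathcal C_k$, say $C\subseteq\mathcal Y^\ell$, and a tuple $\mathbf x\in\mathcal X^\ell$. It has one child for each $\mathbf y\in C$, and the edge to that child carries the examples $(x_i,y_i)_{i\le\ell}$. The examples on each finite path from the root must be consistent with some $h\in\mathcal H$. The tree is:

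- a *query tree* if $\mathcal C_k=\{C:D(C)\ge k\}$;
- a *star tree* if $\mathcal C_k$ consists of the stars with $k$ leaves;
- a *DSL tree* if $\mathcal C_k$ consists of the pseudo-cubes of dimension $k$.

Star trees were introduced for binary classes by Hanneke et al. (2024), and DSL trees by Hanneke et al. (2023). For binary classes, DSL trees are the VCL trees of Bousquet et al. (2021).

Choosing one $i$-neighbor of a fixed vector for each $i$ gives a star inside any pseudo-cube. A star with $k+1$ leaves has $D\ge k$, as one sees by answering according to its center. Hence an infinite DSL tree can be pruned to an infinite star tree. In an infinite star tree, the subtree at a child of the root is an infinite query tree.

**Theorem 4.** *The optimal active learning rate of every measurable class is exactly one of the following: arbitrarily fast, $e^{-n}$, $o(1/n)$, $1/n$, or arbitrarily slow. All five occur.*

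The next theorem says which classes have which rates.

**Theorem 5.** *Let $\mathcal H$ be a measurable class.*

- *If $\mathcal H$ has no infinite query tree, its optimal rate is arbitrarily fast.*
- *If $\mathcal H$ has an infinite query tree but no infinite star tree, its optimal rate is $e^{-n}$.*
- *If $\mathcal H$ has an infinite star tree but no infinite DSL tree, its optimal rate is $o(1/n)$ or $1/n$.*
- *If $\mathcal H$ has an infinite DSL tree, its optimal rate is arbitrarily slow.*

Theorem 4 follows from Theorem 5 and the examples in Section 2. Example 1 shows that Littlestone trees cannot replace query trees. The third case is resolved for many classes by the following result.

**Theorem 6.** *Suppose $\mathcal H$ has no infinite DSL tree. Suppose also that $\mathcal X$ has a countable Borel partition $(\mathcal X_i)$ such that none of the binary classes*
$$\{x\mapsto\mathbf 1[x\in\mathcal X_i,\ h(x)=b]:h\in\mathcal H\},\qquad b\in\mathcal Y,$$
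*has an infinite VCL tree. Then some learner has $e_n(P)=o(1/n)$ for every realizable $P$. The second assumption follows from the first if $\mathcal X$ is countable or $\mathcal Y$ is finite.*

So the rate $1/n$ needs both an uncountable domain and infinitely many labels. With both, it appears in the smallest positive DS dimension.

**Theorem 7.** *There is a countable class $\mathcal H$ on $[0,1)$, of DS dimension one, with the following properties.*

1. *A passive learner has $e_n(P)\le1/(n+1)$ for every realizable $P$.*
2. *For every active learner there is a realizable $P$, with uniform marginal, such that $e_n(P)\ge1/(16n)$ infinitely often.*
3. *For every countable subset of $[0,1)$, the restriction of $\mathcal H$ to it has a learner with $e_n(P)=o(1/n)$ for all realizable $P$.*

Theorem 7 explains why Theorem 5 does not split its third case. Call a property of classes *countably witnessed* if, whenever a class has it, so does its restriction to some countable subdomain. Having an infinite $\mathcal C$-tree is countably witnessed for every $\mathcal C$. By Theorem 7, failing to be learnable at rate $o(1/n)$ is not. No tree therefore characterizes this boundary.

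### 1.3 Future direction

We do not have a necessary and sufficient condition separating $o(1/n)$ from $1/n$ for all classes. Theorem 7 shows that such a condition must involve uncountably many points, presumably through non-atomic measures. It would also be useful to know how small the pool can be for each rate, since we make no attempt to economize on unlabeled data.

## 2 Examples

**Example 1 (Prefixes: arbitrarily fast).** Let $\mathcal X=\mathbb N$, and for $b\in\{0,1\}^{\mathbb N}$ let $h_b(i)=(b_1,\dots,b_i)$. Whatever the labels of $1,\dots,i-1$, the point $i$ has two possible labels. So the class has an infinite Littlestone tree, and no passive learner beats $1/n$ (Hanneke et al., 2023). In any tuple, however, the label of the largest point determines the others. Thus every realizable pattern set has $D\le1$, and the active rate is arbitrarily fast. No binary class has this combination of rates.

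**Example 2 (Thresholds: $e^{-n}$).** For thresholds on $\mathbb R$, placing $2^k$ points in the current interval of uncertainty gives a pattern set with $D\ge k$. Repeating this gives an infinite query tree. The leaves of a star are pairwise at Hamming distance two, which is impossible for three threshold patterns. So there is no infinite star tree.

**Example 3 (Painting: $1/n$).** Let $\mathcal X=[0,1)$. Let $\mathcal Y$ be the set of finite sequences $a=(I_1,\dots,I_s)$ of half-open subintervals with rational endpoints. For $a\in\mathcal Y$, define
$$h_a(x)=(I_1,\dots,I_j),\quad\text{where $j$ is the last index with } x\in I_j.$$
If there is no such index, the label is the empty sequence. One can think of painting the intervals in order, each in a new color that records all strokes so far. The class $\{h_a:a\in\mathcal Y\}$ is the class of Theorem 7. Labels that name a hypothesis are a known device in multiclass learning (see Daniely et al., 2015). Here they name a history that can always be extended.

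**Example 4 (Painting the rationals: $o(1/n)$).** Restrict Example 3 to $\mathbb Q\cap[0,1)$. Given finitely many examples consistent with $h_a$, choose disjoint intervals $J_1,\dots,J_k$ that avoid their points, and a rational point in each. The hypotheses $h_{(a,J_i)}$ are consistent with the old examples and form a star on the new points. This gives an infinite star tree. By Theorems 5 and 7, the optimal rate is $o(1/n)$.

**Example 5 (All functions: arbitrarily slow).** The class $\{0,1\}^{\mathbb N}$ has an infinite DSL tree, obtained by using new points at each level.

## 3 Technical Overview

All upper bounds use an ordinal rank on finite samples, constructed in Appendix A.2. Adding examples cannot increase the rank, and along an i.i.d. sequence it soon reaches its final value. We call a sample at which this has happened an *anchor*. The labelings of a pool that preserve the rank of an anchor include the true one. They contain no large pattern set of the forbidden kind.

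### 3.1 Arbitrarily fast rates

**Theorem 8.** *Suppose $\mathcal H$ has no infinite query tree. There is a procedure such that, for every realizable $P$, there are $n_0,c,c'>0$ with the following property. For all $n\ge n_0$ and all $u$, it recovers every label of a pool of size $u$ from $n$ queries, with probability at least $1-c'e^{-cu}$. Consequently, the optimal rate of $\mathcal H$ is arbitrarily fast.*

Given an anchor, boundedly many queries label any pool. The difficulty is that $n$ random labels may fail to form an anchor with probability $e^{-O(n)}$, which is too large. We instead guess a rough classifier $g$ from a fixed countable list. We show that the labelings of high enough rank that are close to $g$ all agree with $g$ outside one small set. The rest of the pool then contains an anchor whose labels cost nothing. The proof is in Appendix B.

### 3.2 Exponential rates

**Theorem 9.** *If $\mathcal H$ has no infinite star tree, some learner has $e_n(P)\le e^{-\Omega(n)}$ for every realizable $P$. If $\mathcal H$ has an infinite query tree, every learner has $e_n(P)\ge2^{-31n}$ infinitely often for some realizable $P$.*

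The lower bound is the harder part. A large value of $D$ only defeats deterministic algorithms, and it gives no control on the number of points involved. For instance, let the hypotheses be the orderings of $m$ points, and label each point by the part of the ordering up to it. Then $D=m-1$, yet $O(\log m)$ randomized queries suffice in expectation.

Say that $V\subseteq\mathcal Y^m$ *contains* a pattern set $C$ if $C$ is a subset of the projection of $V$ to some sequence of coordinates, with repetitions allowed. Call $C$ *$(q,\varepsilon)$-hard* if it carries a distribution under which every algorithm that reads at most $q$ coordinates, and then guesses the whole vector, gets an expected fraction of at least $\varepsilon$ of the coordinates wrong. It suffices to check deterministic algorithms.

**Lemma 10.** *For every $q\ge1$ there is $Q$ such that every finite $V\subseteq\mathcal Y^m$ with $D(V)\ge Q$ contains a $(q,2^{-30q})$-hard pattern set. The number $Q$ does not depend on $m$ or $\mathcal Y$.*

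There are two cases. In the first, an adversary can keep a fixed fraction of the coordinates undetermined, as measured by some distribution. We then imitate the ordering example. In the second, the undetermined region can be made small under every distribution at a bounded cost in $D$. A symmetric zero-sum game then produces two subproblems, each of whose coordinates reveal nothing about the other. Repeating this builds an instance of binary search. The proofs are in Appendix C.

### 3.3 Linear and arbitrarily slow rates

**Theorem 11.** *If $\mathcal H$ has an infinite star tree, then for every $R(n)=o(1/n)$, every learner has $e_n(P)\ge R(n)$ infinitely often for some realizable $P$. If $\mathcal H$ has an infinite DSL tree, the same holds for every $R(n)\to0$.*

Stars and pseudo-cubes are hard pattern sets, and one construction turns hard pattern sets along a tree into a single hard distribution. The proof is in Appendix D, where we also conclude Theorem 5.

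### 3.4 Proof sketches of Theorems 6 and 7

Given an anchor, the constant in the passive $O(1/n)$ bound is unchanged when $P$ is reweighted. For Theorem 6 it is therefore enough to find a region of vanishing mass that holds almost all errors, and to spend labels there. Binary learners for the individual labels locate such a region.

In the painting class there is no such region. The next stroke can be anywhere, and only a query inside it reveals it. A stroke of length $1/(2n)$ thus escapes $n$ queries with constant probability. The proofs are in Appendices E and F.

## Appendix A. Preliminaries

### A.1 Notation

A *sample* $\sigma$ is a finite sequence of labeled examples. We write $\mathcal H_\sigma$ for the set of hypotheses that agree with it, and call $\sigma$ *consistent* if $\mathcal H_\sigma\ne\emptyset$. Appending the examples $(x_i,y_i)$ to $\sigma$ gives $\sigma+(\mathbf x,\mathbf y)$. An i.i.d. sample of size $t$ from a realizable $P$ is almost surely consistent, since it disagrees with a given $h$ with probability at most $t\,\mathrm{er}(h)$. Some of our learners use $2n$ or $4n$ labels, which does not affect the rates.

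For $q\ge1$, we have $D(V)\le q$ if and only if some coordinate $i$ satisfies $D(\{\mathbf y\in V:y_i=b\})\le q-1$ for all $b$. It follows that
$$D(V)>q\quad\Longrightarrow\quad D(C)>q\text{ for some finite }C\subseteq V. \tag{1}$$
Indeed, for $q=0$ take two elements of $V$. For larger $q$, take by induction one finite witness for each coordinate, and form their union.

We give the set of subsets of $\mathcal Y^m$ the product topology. By (1), $D$ is a Borel function of $V$. So is the optimal strategy that always reads the first suitable coordinate.

### A.2 Ranks and anchors

Ordinal ranks, and the use of a boundedness theorem to make them measurable, come from Bousquet et al. (2021). Hanneke et al. (2023) extended them to trees whose nodes carry pattern sets from a countable family, and proved a version of (ii) below for pseudo-cubes. We need a rank that is defined directly on samples.

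**Lemma 12.** *Suppose $\mathcal H$ has no infinite $\mathcal C$-tree. There are universally measurable functions $r$ and $k$ on samples, each with countably many values, where $k(\sigma)\in\mathbb N$, and $r(\sigma)$ is an ordinal for consistent $\sigma$ and $-1$ otherwise. They satisfy the following.*

*(i) If $\mathcal H_\tau\subseteq\mathcal H_\sigma$, then $r(\tau)\le r(\sigma)$. If also $r(\tau)=r(\sigma)$, then $k(\tau)\le k(\sigma)$.*

*(ii) For consistent $\sigma$ and $\mathbf x\in\mathcal X^m$, the set*
$$V_\sigma(\mathbf x)=\{\mathbf y\in\mathcal Y^m:r(\sigma+(\mathbf x,\mathbf y))=r(\sigma)\}$$
*contains no member of $\mathcal C_{k(\sigma)}$.*

**Proof.** Define sets $A_k^\alpha$ of samples by recursion on the ordinal $\alpha$. Put $\sigma\in A_k^\alpha$ if $\sigma$ is consistent and, for every $\beta<\alpha$, there are $C\in\mathcal C_k$ and $\mathbf x$ such that
$$\sigma+(\mathbf x,\mathbf y)\in A_{k+1}^\beta\quad\text{for all }\mathbf y\in C.$$
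These sets decrease with $\alpha$. By induction they are monotone: if $\tau\in A_k^\alpha$ and $\mathcal H_\tau\subseteq\mathcal H_\sigma$, then $\sigma\in A_k^\alpha$.

The consistent samples form a projection of a Borel set, and there are only countably many pattern sets. Analytic sets are closed under projections and countable unions and intersections. Hence $A_k^\alpha$ is analytic for every countable $\alpha$.

Finite-depth $\mathcal C$-trees have countably many shapes, each parametrized by a finite power of $\mathcal X$. The relation "$T'$ extends $T$ by one level" on these trees is analytic. It is well-founded because there is no infinite tree. An analytic well-founded relation on a Polish space has countable rank (Kechris, 1995, Theorem 31.1). By induction on $\alpha$, a tree of depth $d$ whose root-to-leaf samples all lie in $A_{d+1}^\alpha$ has rank at least $\alpha$. So for some countable $\alpha_0$, the empty sample is not in $A_1^{\alpha_0}$. By monotonicity, $A_1^{\alpha_0}$ is empty.

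For consistent $\sigma$, take the least $\alpha$ such that $\sigma\notin A_k^\alpha$ for some $k$. It is at most $\alpha_0$, and by the recursion it is neither zero nor a limit. Write it as $r(\sigma)+1$, and let $k(\sigma)$ be the least corresponding $k$. For inconsistent $\sigma$, put $k(\sigma)=1$. The level sets of $r$ and $k$ lie in the $\sigma$-algebra generated by the analytic sets, so they are universally measurable. Monotonicity gives (i).

For (ii), suppose $V_\sigma(\mathbf x)$ contains $C\in\mathcal C_{k(\sigma)}$ on the points $\mathbf x'$. By (i), $r(\sigma+(\mathbf x',\mathbf y))\ge r(\sigma)$ for every $\mathbf y\in C$. All these samples therefore lie in $A_{k(\sigma)+1}^{r(\sigma)}$. This gives $\sigma\in A_{k(\sigma)}^{r(\sigma)+1}$, a contradiction. ∎

Fix a realizable $P$. Let $r_P$ be the least value that $r$ takes with positive probability on an i.i.d. sample of some positive size. As $r$ has countably many values, an i.i.d. sample of any size has rank at least $r_P\ge0$ almost surely. Fix $t$, $k_P$, and $p>0$ with
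$$P^t\{\sigma:r(\sigma)=r_P,\ k(\sigma)=k_P\}=p. \tag{2}$$
Call $\sigma$ an *anchor* if $r(\sigma)=r_P$ and $k(\sigma)\le k_P$. Anchors have two properties.

- **(A1)** An i.i.d. sample of size $n$ is an anchor with probability at least $1-(1-p)^{\lfloor n/t\rfloor}$. To see this, split it into blocks of size $t$ and apply (i).
- **(A2)** For almost every anchor $\sigma$ and every $m$, we have $\mathbf y\in V_\sigma(\mathbf x)$ for $P^m$-almost every $(\mathbf x,\mathbf y)$. This follows from (i), the minimality of $r_P$, and Fubini's theorem.

The map $(\sigma,\mathbf x)\mapsto V_\sigma(\mathbf x)$ is universally measurable. Our learners compose such maps with Borel operations, so they are universally measurable too.

### A.3 Passive learning from an anchor

We use the following consequence of the density and orientation bounds of Pabbaraju (2026). For each $k$ there is a finite $\kappa(k)$ such that, if $V\subseteq\mathcal Y^m$ has DS dimension less than $k$, then some rule that predicts each coordinate from the other $m-1$ errs on at most $\kappa(k)$ coordinates of every $\mathbf y\in V$. Projections of pseudo-cubes onto distinct coordinates are pseudo-cubes, so it is enough that $V$ contain none of dimension $k$.

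The rule can be chosen as a Borel function of $V$. Encode it by the set $E\subseteq\mathcal Y^m\times[m]$ of pairs $(\mathbf y,i)$ that it predicts correctly. The requirements are that no two $i$-neighbors are both paired with $i$, and that each $\mathbf y\in V$ lies in at least $m-\kappa(k)$ pairs. They define a compact set of pairs $(V,E)$, so the lexicographically least valid $E$ is Borel in $V$.

**Lemma 13.** *Suppose $\mathcal H$ has no infinite DSL tree, and define anchors using pseudo-cubes. There is a randomized rule that maps a sample $\sigma$ and $n$ further examples to a classifier, with the following guarantee. For each realizable $P$ there is $\kappa_P$ such that, for almost every anchor $\sigma$ and every $P'\ll P$, the expected $P'$-error is at most $\kappa_P/n$ when the further examples are i.i.d. from $P'$.*

*In particular, some passive learner has error $O(1/n)$ on every realizable $P$.*

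**Proof.** Choose a uniformly random position in $[n+1]$. To classify a point, insert it at that position among the $n$ training points, obtaining $\mathbf x$. Predict its label by the rule for $V_\sigma(\mathbf x)$, which exists by Lemma 12(ii).

If the test example is also drawn from $P'$, the $n+1$ examples are i.i.d. and independent of the position. By (A2) and absolute continuity, their labeling lies in $V_\sigma(\mathbf x)$ almost surely. The error is thus at most $\max_{k\le k_P}\kappa(k)/(n+1)$. For the last claim, use half of the data as $\sigma$ and apply (A1). ∎

### A.4 From hard pattern sets to lower bounds

The quantity $e_n(P)$ is the expectation of a $[0,1]$-valued function of $u(n)+1$ independent examples. Therefore
$$|e_n(P)-e_n(P')|\le(u(n)+1)\,\mathrm{TV}(P,P'). \tag{3}$$

**Lemma 14.** *Suppose $\mathcal H$ has an infinite $\mathcal C$-tree, and let $\varepsilon:\mathbb N\to(0,1]$. Suppose that for each $n$ and all sufficiently large $k$, every member of $\mathcal C_k$ contains an $(n,\varepsilon(n))$-hard pattern set. Then for every learner and every $\gamma(n)\to0$, some realizable $P$ has $e_n(P)\ge\gamma(n)\varepsilon(n)$ infinitely often.*

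**Proof.** We construct nodes $v_j$, distributions $P_j$ supported on the examples along the path to $v_j$, and numbers $\eta_j>0$. Start with a child $v_1$ of the root, any such $P_1$, $\eta_1=1/2$, and $n_0=0$.

At step $j$, choose $n_j>n_{j-1}$ with $\gamma(n_j)\le\eta_j/2$. Choose a descendant $w$ of $v_j$ whose pattern set contains an $(n_j,\varepsilon(n_j))$-hard set $C$, on points $x_1,\dots,x_\ell$. For $\mathbf y\in C$, put
$$P^{\mathbf y}=(1-\eta_j)P_j+\frac{\eta_j}{\ell}\sum_{i=1}^\ell\delta_{(x_i,y_i)}.$$
We can simulate the learner on $P^{\mathbf y}$ by reading at most $n_j$ coordinates of $\mathbf y$, because neither the pool nor the labels drawn from $P_j$ depend on $\mathbf y$. By hardness, some $\mathbf y\in C$ has $e_{n_j}(P^{\mathbf y})\ge\eta_j\varepsilon(n_j)$. Let $P_{j+1}=P^{\mathbf y}$, let $v_{j+1}$ be a child of $w$ whose edge extends $\mathbf y$, and set
$$\eta_{j+1}=\frac{\eta_j\varepsilon(n_j)}{4(u(n_j)+1)}.$$

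The $P_j$ converge in total variation to some $P$, with $\mathrm{TV}(P,P_j)\le2\eta_j$. Each $P_j$ admits a hypothesis of zero error, so $P$ is realizable. By (3), $e_{n_j}(P)\ge\eta_j\varepsilon(n_j)/2\ge\gamma(n_j)\varepsilon(n_j)$ for every $j$. ∎

## Appendix B. Arbitrarily Fast Rates

We prove Theorem 8, using the rank for query trees.

### B.1 Candidate procedures

Let $\mathcal G$ be the set of classifiers with finitely many values whose level sets lie in the algebra generated by a countable base of $\mathcal X$. The set $\mathcal G$ is countable. The algebra approximates every Borel set in measure, so $\inf_{g\in\mathcal G}\mathrm{er}(g)=0$ for every realizable $P$.

A *candidate* is a tuple $(g,\rho,k,\eta)$, where $g\in\mathcal G$, $\rho\ge0$ is a value of $r$, $k\in\mathbb N$, and $\eta>0$ is rational. There are countably many candidates. Given a pool $\mathbf x\in\mathcal X^u$, define
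$$\Delta(\mathbf y)=\{i:y_i\ne g(x_i)\},\qquad W=\{\mathbf y\in\mathcal Y^u:r((\mathbf x,\mathbf y))\ge\rho,\ |\Delta(\mathbf y)|\le\eta u\}.$$
If $D(W)<k$, the candidate runs an optimal query strategy for $W$. It outputs the member of $W$ that agrees with the answers, if there is one. In all other cases it outputs nothing. It always makes fewer than $k$ queries.

**Lemma 15.** *For every realizable $P$ there are a candidate and $c,c'>0$ such that, for all $u$, the candidate outputs the true labeling of the pool with probability at least $1-c'e^{-cu}$.*

**Proof.** Take $t$ and $p$ from (2). Let $\rho=r_P$ and $k=k_P$. Choose $\eta$ with $(k+1)\eta<p/(4t)$, and $g\in\mathcal G$ with $\mathrm{er}(g)\le\eta/2$.

Split the pool into $\lfloor u/t\rfloor$ disjoint blocks of size $t$. For a block $B$, let $\sigma_B$ be its points labeled by $g$. Call $B$ *good* if $r(\sigma_B)=\rho$ and $k(\sigma_B)=k$. Blocks are good independently, each with probability at least $p-t\,\mathrm{er}(g)\ge p/2$.

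The true labeling has rank at least $\rho$ almost surely. So by Hoeffding's inequality, with probability at least $1-c'e^{-cu}$, the true labeling is in $W$ and more than $pu/(4t)$ blocks are good. It suffices to prove $D(W)<k$ on this event.

We claim that for every $W'\subseteq W$,
$$\Big|\bigcup_{\mathbf y\in W'}\Delta(\mathbf y)\Big|\le(k+1)\eta u\quad\Longrightarrow\quad W'\text{ contains no pattern set with }D\ge k. \tag{4}$$
Indeed, the union then misses some good block $B$. For $\mathbf y\in W'$, the sample $(\mathbf x,\mathbf y)$ includes $\sigma_B$. By Lemma 12(i),
$$\rho\le r((\mathbf x,\mathbf y))=r(\sigma_B+(\mathbf x,\mathbf y))\le r(\sigma_B)=\rho.$$
So $W'\subseteq V_{\sigma_B}(\mathbf x)$, and Lemma 12(ii) gives (4).

Next we use a minimal cover, in the spirit of the bound on the disagreement coefficient by the star number (Hanneke and Yang, 2015). Take a minimal subfamily of $W$ whose sets $\Delta(\mathbf y)$ cover $\bigcup_{\mathbf y\in W}\Delta(\mathbf y)$. Each member covers a position that no other member covers.

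Suppose the subfamily has at least $k+1$ members. Then $k+1$ of them, restricted to their private positions, form a star with center given by $g$. This star has $D\ge k$, which contradicts (4) for these $k+1$ vectors. So the subfamily has at most $k$ members, and (4) applies to $W$ itself. By (1), $D(W)<k$. ∎

### B.2 Concluding proof

**Proof of Theorem 8.** Enumerate the candidates, and let $k_1,k_2,\dots$ be their parameters $k$. With budget $n$, run the first $I$ candidates, where $I$ is largest with $k_1+\dots+k_I\le n$. At least $I$ queries remain. While two distinct output labelings survive, query a position where they differ and discard all labelings that the answer contradicts. Each query discards at least one labeling, and the true labeling is never discarded.

For $n$ at least some $n_0$, the candidate of Lemma 15 is among the first $I$. This proves the first claim.

The class has no infinite DSL tree, so we can give the recovered labels to the passive learner of Lemma 13. For $n\ge n_0$, the error is at most $c'e^{-cu}+O(1/u)=O(1/u)$. Taking $u(n)=\lceil1/R(n)\rceil$ gives error $O(R(n))$. ∎

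## Appendix C. Exponential Rates

### C.1 Learning algorithm

Suppose $\mathcal H$ has no infinite star tree, and use the corresponding rank. Query $n$ examples to form $\sigma$. Put $k=k(\sigma)$ and $m=\lfloor2^{n/(2k)}\rfloor$. Let $\mathbf x$ be the next $m$ pool points, $\mathbf y^*$ their true labels, and $V=V_\sigma(\mathbf x)$. A pool of size $n+2^n$ is enough.

Process these points in order, as in Cohn et al. (1994). If the members of $V$ that agree with the labels so far all give the current point the same label, adopt that label. Otherwise query it. Abort if this takes more than $n$ queries. Finally, give the $m$ labeled points to the passive learner of Lemma 13, which applies because there is no infinite DSL tree.

Condition on $\sigma$, and suppose it is an anchor. By (A2), $\mathbf y^*\in V$ almost surely, so all adopted labels are correct. Let $N$ be the number of queries needed without aborting. We bound it by backwards analysis (Seidel, 1993).

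For $I\subseteq[m]$, call $i\in I$ *essential in $I$* if some member of $V$ agrees with $\mathbf y^*$ on $I\setminus\{i\}$ but not at $i$. Any $k$ essential positions give a star with $k$ leaves. So by Lemma 12(ii), each $I$ has fewer than $k$ of them. The $j$th point is queried exactly when it is essential among the first $j$.

By Lemma 12(i), permuting the examples only permutes the coordinates of $V$. We may therefore fix the $m$ examples and put them in uniformly random order. Reveal this order from last to first. Given the later positions, the $j$th example is uniform among the remaining $j$, so it is queried with probability at most $k/j$. Hence
$$\mathbf E[2^N]\le\prod_{j=1}^m\Big(1+\frac kj\Big)\le\prod_{j=1}^m\Big(1+\frac1j\Big)^k=(m+1)^k\le2^{k+n/2}.$$
By Markov's inequality, the learner aborts with probability at most $2^{k-n/2}$. Since $k\le k_P$ for an anchor, (A1) bounds its expected error by
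$$(1-p)^{\lfloor n/t\rfloor}+2^{k_P-n/2}+O\big(2^{-n/(2k_P)}\big)=e^{-\Omega(n)}. \tag{5}$$

### C.2 No rate lies between arbitrarily fast and exponential

**Proof of Lemma 10.** Set
$$d=6q,\qquad\delta=2^{-d-1},\qquad L=4\cdot9^q/\delta^2,\qquad Q=dL+1.$$
For nonempty $U\subseteq V$, let $\mathrm{DIS}(U)$ be the set of coordinates on which the members of $U$ are not all equal. Let $U[i]$ be a nonempty set of the form $\{\mathbf y\in U:y_i=b\}$ with the largest value of $D$, with ties broken by a fixed rule. Then $D(U[i])\ge D(U)-1$. Write $U[i_1,\dots,i_s]$ for $U[i_1]\cdots[i_s]$. To distinguish them from the coordinates of $V$, we call the coordinates of the pattern set under construction *slots*.

**Case 1.** *There are a nonempty $U\subseteq V$ and a distribution $\nu$ on $[m]$ such that $\nu(\mathrm{DIS}(U[i_1,\dots,i_{L-1}]))>\delta$ for all $i_1,\dots,i_{L-1}$.*

Independently draw $i_1,\dots,i_L$ from $\nu$, a uniform permutation $\pi$ of $[L]$, and a fair bit $b$. Put
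$$U'=U[i_{\pi(1)},\dots,i_{\pi(L-1)}].$$
The event $E=\{i_{\pi(L)}\in\mathrm{DIS}(U')\}$ has probability greater than $\delta$. On $E$, choose $\mathbf y^0,\mathbf y^1\in U'$ that differ at $i_{\pi(L)}$. Off $E$, choose $\mathbf y^0=\mathbf y^1\in U'$. The hidden vector has $L$ slots, and slot $s$ holds coordinate $i_s$ of $\mathbf y^b$.

Consider a deterministic algorithm that knows $i_1,\dots,i_L$. For $s<L$, the content of slot $\pi(s)$ is determined by $\pi(1),\dots,\pi(s)$. When the algorithm reads slot $\pi(s)$, we reveal this whole prefix of $\pi$. Let $N$ be the number of slots outside the longest revealed prefix. Initially $N=L$, and $N$ becomes $0$ exactly when slot $\pi(L)$ is read.

Given what has been revealed, the $N$ remaining slots are in uniformly random order. Reading one of them replaces $N$ by a uniform $N'\in\{0,\dots,N-1\}$, and
$$\mathbf E\big[(N'+1)^{-1/2}\big]=\frac1N\sum_{s=1}^Ns^{-1/2}\le\frac2{\sqrt N}\le3(N+1)^{-1/2}.$$
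Any other read leaves $N$ unchanged. So within $q$ reads, slot $\pi(L)$ is read with probability at most $3^q/\sqrt L=\delta/2$.

Thus, with probability at least $\delta/2$, the event $E$ holds and slot $\pi(L)$ is not read. This event does not depend on $b$, and on it neither does the algorithm's guess. So the guess is wrong at slot $\pi(L)$ with probability at least $\delta/4$.

This applies in particular to the algorithm that is optimal for each value of $(i_1,\dots,i_L)$. Hence some value gives a $(q,\delta/(4L))$-hard pattern set. Finally, $\delta/(4L)=2^{-18q-7}9^{-q}\ge2^{-30q}$.

**Case 2.** *Case 1 fails.* Then for every nonempty $U\subseteq V$ and every $\nu$, there is a nonempty $U'\subseteq U$ with
$$D(U')\ge D(U)-L\quad\text{and}\quad\nu(\mathrm{DIS}(U'))\le\delta. \tag{6}$$

An *$s$-scheme in $U$* assigns to each $a\in\{0,1\}^s$ a coordinate $i_a$ and vectors $\mathbf y_a^0,\mathbf y_a^1\in U$ such that:

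- $\mathbf y_a^0$ and $\mathbf y_a^1$ differ at $i_a$;
- for $a'\ne a$, the entry of $\mathbf y_a^b$ at $i_{a'}$ depends only on $a'$ and on the first position where $a$ and $a'$ differ.

We claim that for $s\le d$, every $U\subseteq V$ with $D(U)\ge sL+1$ has an $s$-scheme. For $s=0$, take two distinct vectors and a coordinate where they differ.

Suppose the claim holds for some $s<d$, and let $D(U)\ge(s+1)L+1$. The $s$-schemes in $U$ form a finite nonempty set. For two of them, put $M(S,S')=1$ if the vectors of $S'$ are not all equal at some coordinate of $S$, and $M(S,S')=0$ otherwise. If $M(S,S')=M(S',S)=0$ for some pair, then prefixing the indices of $S$ by $0$ and those of $S'$ by $1$ gives an $(s+1)$-scheme.

Otherwise, $M(S,S')+M(S',S)\ge1$ for all pairs. We use the standard argument for tournament games (see Fisher and Ryan, 1995). The zero-sum game with matrix $M-M^{\mathsf T}$ is symmetric, so it has value zero. An optimal strategy $\lambda$ has $\mathbf E_{S\sim\lambda}[M(S,S')-M(S',S)]\ge0$ for all $S'$. Therefore
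$$\mathbf E_{S\sim\lambda}[M(S,S')]\ge\tfrac12\quad\text{for every }S'. \tag{7}$$
Let $\nu$ be the law of the coordinate $i_a$ of $S$, for $S\sim\lambda$ and uniform $a$. Take $U'$ as in (6). By induction, $U'$ has an $s$-scheme $S'$. A union bound over the $2^s$ coordinates of $S$ gives
$$\mathbf E_{S\sim\lambda}[M(S,S')]\le2^s\nu(\mathrm{DIS}(U'))\le2^{d-1}\delta=\tfrac14.$$
This contradicts (7) and proves the claim.

Now take a $d$-scheme in $V$. Draw $a\in\{0,1\}^d$ and $b\in\{0,1\}$ uniformly. The hidden vector has a slot for each $a'\in\{0,1\}^d$, holding the entry of $\mathbf y_a^b$ at $i_{a'}$.

When a deterministic algorithm reads slot $a'\ne a$, reveal $a$ up to and including its first disagreement with $a'$. This determines the answer. If it reads slot $a$, reveal all of $a$. The unrevealed bits remain uniform. So, given the past, each read increases the length of the revealed prefix by an amount stochastically dominated by $G$, where $\Pr(G=s)=2^{-s}$ for $s\ge1$.

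Since $\mathbf E[(4/3)^G]=2$, slot $a$ is read within $q$ reads with probability at most $2^q(3/4)^{6q}\le1/2$. If it is not read, the guess does not depend on $b$. So the guess is wrong at slot $a$ with probability at least $1/4$. The pattern set is $(q,2^{-d-2})$-hard, and $2^{-d-2}\ge2^{-30q}$. ∎

### C.3 Concluding proof

**Proof of Theorem 9.** The upper bound is (5). For the lower bound, Lemma 10 lets us apply Lemma 14 to a query tree with $\varepsilon(n)=2^{-30n}$ and $\gamma(n)=2^{-n}$. ∎

## Appendix D. Linear and Arbitrarily Slow Rates

**Proof of Theorem 11.** A star with at least $4n$ leaves contains one with exactly $4n$. Give the latter the uniform distribution. Run a deterministic $n$-query algorithm with answers taken from the center. At least $3n$ leaves produce this same run, and the guess equals at most one of them. So the guess is wrong with probability at least $1/2$, and the star is $(n,1/(8n))$-hard. Apply Lemma 14 with $\gamma(n)=8nR(n)$.

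For pseudo-cubes we use the counting argument of Hanneke et al. (2023). Give a pseudo-cube of dimension at least $2n$ the uniform distribution. Given the answers to a deterministic $n$-query algorithm, the vector is uniform on the set $C'$ of members that agree with them.

Fix an unread coordinate $i$. Map each member of $C'$ on which the guess is correct at $i$ to one of its $i$-neighbors. This map is injective, and its values are members of $C'$ on which the guess is wrong at $i$. So each unread coordinate is guessed wrongly with probability at least $1/2$. The pseudo-cube is therefore $(n,1/4)$-hard. Apply Lemma 14 with $\gamma(n)=4R(n)$. ∎

**Proof of Theorem 5.** The first, second, and fourth statements follow from Theorems 8, 9, and 11, respectively. In the third case, Lemma 13 gives error $O(1/n)$. If some learner has $e_n(P)=o(1/n)$ for all realizable $P$, then the optimal rate is $o(1/n)$ by Theorem 11. Otherwise every learner has $\limsup_n ne_n(P)>0$ for some realizable $P$, and the optimal rate is $1/n$. ∎

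## Appendix E. Proof of Theorem 6

We use the following upper bound of Hanneke et al. (2024). Every measurable binary class with no infinite VCL tree has an active learner whose expected error is $o(1/n)$ on every realizable distribution.

Our learner first queries $n$ examples to form the sample $\sigma$ of Lemma 13. By (A1), we may assume that $\sigma$ is an anchor, at a cost of $e^{-\Omega(n)}$ in the error. Three stages follow. Each uses fresh pool points and at most $n$ labels.

**Stage 1.** Enumerate the sets $\mathcal X_i\times\{b\}$ as $Z_1,Z_2,\dots$, padding with empty sets if necessary. They partition $\mathcal X\times\mathcal Y$. For each $s\le\log_2n$, run the binary learner for the label $\mathbf 1[(X,Y)\in Z_s]$ with budget $\lfloor n/2^s\rfloor$. This binary problem is realizable. Call the output $f_s$.

Let $s(x)$ be the least $s$ with $f_s(x)=1$, or $\infty$ if there is none. Let $g(x)$ be the label belonging to $Z_{s(x)}$, or a default label if this is undefined.

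For fixed $K$, let $\varepsilon_K$ be the sum of the errors of $f_1,\dots,f_K$. Then $\mathbf E[\varepsilon_K]=o(1/n)$. By considering the examples on which $f_1,\dots,f_K$ are all correct, we obtain
$$P\big(g(X)\ne Y,\ s(X)\le K\big)\le\varepsilon_K,\qquad P\big(s(X)>K\big)\le\varepsilon_K+P\Big(\bigcup_{s>K}Z_s\Big). \tag{8}$$
Since $K$ is arbitrary, $\mathbf E[\mathrm{er}(g)]\to0$.

**Stage 2.** Define $P'\ll P$ by the following experiment. Choose $j\in\{0,\dots,n\}$ with probability proportional to $2^{-j}$. Draw $4^j$ examples and keep the first one that maximizes $s(X)$. The selection needs no labels. Query $n$ independent draws from $P'$, and let $g'$ be the classifier of Lemma 13.

The term $j=0$ shows that $dP'/dP\ge1/2$. Hence $\mathbf E[\mathrm{er}(g')]=O(1/n)$.

Now fix $j$, and choose $K$ with $P(\bigcup_{s>K}Z_s)\le4^{-j}/4$. By (8) and Markov's inequality, $P(s(X)>K)\le4^{-j}/2$ except with probability $o(1/n)$. An example with $s(x)>K$ is kept whenever all its competitors have $s\le K$. So on that event, for $n\ge j$ and $s(x)>K$,
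$$\frac{dP'}{dP}(x,y)\ge2^{-j-1}\,4^j\,\big(1-4^{-j}/2\big)^{4^j}\ge2^{j-2}.$$
We bound the errors of $g$ on $\{s\le K\}$ by (8), and those of $g'$ on $\{s>K\}$ by Lemma 13. This gives
$$\mathbf E\big[P(g(X)\ne Y,\ g'(X)\ne Y)\big]\le\frac{2^{2-j}\kappa_P}{n}+o(1/n).$$
Since $j$ is arbitrary, the left side is $o(1/n)$.

**Stage 3.** Let $B=\{x:g(x)\ne g'(x)\}$ and $\beta=P(X\in B)$. We have $\mathbf E[\beta]\le\mathbf E[\mathrm{er}(g)+\mathrm{er}(g')]\to0$. Among $n^3$ fresh points, query the first $n$ that fall in $B$, and let $g''$ be the classifier of Lemma 13. If there are fewer than $n$ such points, let $g''=g$. Output $g''$ on $B$ and $g$ elsewhere.

An error outside $B$ is an error of both $g$ and $g'$, so these errors contribute $o(1/n)$.

If $\beta\le2/n^2$, the errors in $B$ contribute at most $2/n^2$. Otherwise, by a Chernoff bound, we find $n$ points in $B$ except with probability $e^{-n/4}$. Given that we do, these examples are i.i.d. from $P(\cdot\mid X\in B)\ll P$. So the errors in $B$ contribute at most
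$$\frac{\kappa_P\,\mathbf E[\beta]}{n}+\frac2{n^2}+e^{-n/4}=o(1/n).$$
The total pool size is bounded by a function of $n$. This proves the first claim of the theorem.

**The two special cases.** If $\mathcal X$ is countable, partition it into singletons. Each binary class then has at most two members, so it has no infinite VCL tree.

If $\mathcal Y$ is finite, use the trivial partition. A Graph-Littlestone tree is a VCL tree in which each point $x$ comes with a reference label $b$, and the bit at $x$ records whether $h(x)=b$. An infinite VCL tree for $\{x\mapsto\mathbf 1[h(x)=b]:h\in\mathcal H\}$ is thus an infinite Graph-Littlestone tree for $\mathcal H$. Hanneke et al. (2023) proved that, for finite $\mathcal Y$, such a tree exists if and only if $\mathcal H$ has an infinite DSL tree. We assumed that it has none. ∎

## Appendix F. Proof of Theorem 7

Let $\mathcal H$ be the class of Example 3. It is a countable class of Borel functions, so it is measurable. Write $|a|$ for the length of a sequence. Directly from the definition,
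$$h_a(x)=b\ \text{ and }\ |h_a(x')|\le|b|\quad\Longrightarrow\quad h_a(x')=h_b(x'). \tag{9}$$

**DS dimension.** The class has two distinct members, so its DS dimension is at least one. Suppose it realizes a pseudo-cube on two points $x,x'$. Let $b$ be a longest label that appears in the pseudo-cube, say at $x$ in the vector $\mathbf y$. Both $\mathbf y$ and its neighbor in coordinate $x'$ have label $b$ at $x$. By (9), both have label $h_b(x')$ at $x'$, a contradiction. So the DS dimension is one.

**Part 1.** Output $h_b$, where $b$ is a longest label in the sample. Almost surely, the sample and the test example are jointly consistent with some $h_a$. By (9), the prediction is correct unless the test label is strictly longer than all $n$ training labels. By symmetry, this has probability at most $1/(n+1)$.

**Part 2.** Fix an active learner. Let $P_a$ be the law of $(X,h_a(X))$ for uniform $X$. Given $a$ and $n\ge2$, partition $[0,1)$ into equal intervals $J_1,\dots,J_{2n}$. We claim that
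$$e_n(P_{(a,J_s)})\ge\frac1{8n}\quad\text{for some }s. \tag{10}$$

Fix the pool and the learner's randomness. Run the learner with answers from $h_a$, and let $\hat h$ be its output. At least $n$ of the intervals contain no queried point. For each such $J_s$, the run on $h_{(a,J_s)}$ is identical and also outputs $\hat h$.

For $s\ne s'$, the functions $h_{(a,J_s)}$ and $h_{(a,J_{s'})}$ differ on $J_s\cup J_{s'}$, which has measure $1/n$. So $\hat h$ has error below $1/(2n)$ for at most one of these targets. The average error over $s$ is therefore at least
$$\frac{n-1}{2n}\cdot\frac1{2n}\ge\frac1{8n}.$$
Taking the expectation over the pool and the randomness proves (10).

Let $n_1=2$ and $n_{j+1}=16n_j(u(n_j)+1)$. Starting from the empty sequence $a_0$, obtain $a_j$ by appending to $a_{j-1}$ the interval that (10) gives for $n=n_j$. Then $\mathrm{TV}(P_{a_{j-1}},P_{a_j})\le1/(2n_j)$. So the $P_{a_j}$ converge in total variation to a distribution $P$ with $\mathrm{TV}(P,P_{a_j})\le1/n_{j+1}$. This $P$ has uniform marginal, and it is realizable because $\mathrm{er}(h_{a_j})\le1/n_{j+1}$. By (3), for every $j$,
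$$e_{n_j}(P)\ge\frac1{8n_j}-\frac{u(n_j)+1}{n_{j+1}}=\frac1{16n_j}.$$

**Part 3.** A countable subdomain is Polish in the discrete topology. The restriction of $\mathcal H$ to it is measurable and has DS dimension at most one, so it has no infinite DSL tree. Theorem 6 gives the claim. ∎
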